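\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ch}{\mathsf{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Rounding Moment Relaxations Under ICU-Type Constraints and Discontinuous Costs: The Sharp Finite-Horizon Rate at Almost Every Capacity}
\author{Claude}
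\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses two questions on the moment (sum-of-squares) relaxations of state-constrained control problems: how accurate they are, and how to recover an admissible policy from them. The dynamics are polynomial, admissible trajectories are bounded, the control set satisfies a linear error bound, and the cost is a lower semi-continuous minimum of polynomial pieces. One parameter, the capacity, shifts the constraints and the boundaries of the pieces. No convexity, controllability or regularity of the value function is assumed. On a finite horizon, we round every feasible point of the degree-$d$ relaxation to a genuine control, at the price of $O(\log d/d)$ in capacity and in cost. Hence, at almost every feasible capacity, the relaxations converge at the rate $\log d/d$ and yield exactly admissible controls of the same accuracy. The rate is optimal for this class, logarithm included. Even with linear dynamics, polyhedral constraints and a polynomial cost, the error can be at least $1/(40d)$ on an open set of initial states and capacities. For the SIR model with an ICU constraint and alert levels, we locate the finitely many capacities that may be exceptional. Under a viability assumption, a H\"older rate holds for discounted problems.
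\end{abstract}

\section{Introduction}

Our starting point is an SIR epidemic whose contact rate is controlled and whose prevalence must stay below a level set by the capacity of intensive care units (ICU). When the cost is proportional to the intervention, it is optimal to act only when the constraint forces it (cf.\ \cite{Miclo}, \cite{AFG}). Freddi, Goreac, Li and Xu \cite{FGLX} extend this to a class of state-dependent costs; see also \cite{FG}. For more general costs, possibly discontinuous, they propose an algorithm based on the linear programming (LP) formulation over occupation measures (cf.\ \cite{Vinter}, \cite{GQ}, \cite{GI}). It alternates a forward step, posed on finitely many moments, with a backward step, which searches for a polynomial subsolution of the Hamilton-Jacobi equation certified in the sense of Putinar \cite{Putinar}. The analysis is left open in \cite[Section 4]{FGLX}. Both steps are truncations of the kind introduced in \cite{LHPT}. One would like to know how much is lost by truncating at degree $d$, and whether the computed moments can be turned into a policy that respects the ICU constraint.

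The available rates need a smooth value function. Assuming that its gradient is Lipschitz, together with a convexity condition, Korda, Henrion and Jones \cite{KHJ17} obtain the error $O(1/\log\log d)$. Schlosser, Tacchi and Lazarev \cite{STL} improve this to $O(1/\log d)$, and to a power of $d$ under further assumptions. With state constraints, however, the value function need not even be continuous. The recent progress on degree bounds in Putinar's theorem (e.g.\ \cite{BS}, \cite{GKV}, \cite{HVZ}, \cite{Blom}, \cite{ZG}) concerns the certification of a given positive polynomial, whereas here the polynomial has to be found and its degree grows with the accuracy. As for policies, asymptotic results for control-affine systems appear in \cite{MVTT} and \cite{KHJ16}, while \cite{JP} bounds the loss of a feedback by a Sobolev distance to the value function. We are not aware of a quantitative guarantee that includes the state constraints.

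We work with polynomial dynamics, a control set such as a box or a ball, and a cost which is the minimum of finitely many polynomials, each available on a semi-algebraic piece. All the pieces grow with a parameter $c$, called the capacity. The precise setting is that of Assumption \ref{Ass}; it contains no inward or outward pointing condition and no convexity. The main result, Theorem \ref{ThRound}, is an explicit randomized rounding on a finite horizon. It turns any feasible point of the degree-$d$ relaxation into a piecewise constant control which is admissible at capacity $c+C\log d/d$, and whose expected cost at that capacity exceeds the relaxed one by at most $C\log d/d$. Since the value is monotone in $c$, the relaxations then converge at the rate $\log d/d$ for almost every feasible capacity. At such capacities, a slightly tightened relaxation gives a control that satisfies the original constraints exactly and has the same accuracy (Theorem \ref{ThRate}). For the SIR model with alert levels and a given initial state, ``almost every'' becomes ``all but an explicit finite set'' (Theorem \ref{ThSIR}).

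In the opposite direction, Theorem \ref{ThLower} shows that the order $\log d/d$ is attained on a whole interval of capacities. It also shows that state constraints alone can force an error of order at least $1/d$, even with a polynomial cost and an inward pointing control. For discounted problems with viable constraints, we obtain the rate $(\log d/d)^{q/(q+\lambda)}$ at almost every feasible capacity, where $q$ is the discount and $\lambda$ is a Lipschitz constant of the dynamics (Theorem \ref{ThDisc}). We do not know whether this last exponent is optimal, nor whether the logarithm is needed when there is a single piece. Our results concern the truncation in the degree, not the number of iterations of the scheme in \cite{FGLX}.

The proof combines several known ideas. Reweighting a moment functional by a square is a standard device for rounding (cf.\ \cite{BKS}), and squared polynomial kernels are used for static problems in \cite{FF} and \cite{GKV}. Smoothing a continuity equation and following its characteristics is the usual route to the superposition principle \cite[Section 8.2]{AGS}. It plays here the role that Krylov's shaking of coefficients \cite{Krylov} plays on the dual side in \cite{FGLX}. Calmness at almost every level of a constraint is classical (cf.\ \cite{Clarke}). Our contribution is to show that one squared kernel turns truncated moments, which need not come from any measure, into an exact continuity equation whose characteristics obey the dynamics, the constraints and the pieces of the cost up to the width of the kernel.

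The paper is organized as follows. Section \ref{Sec2} introduces the control problem and its relaxations. Section \ref{Sec3} contains the rounding argument and the rates. The lower bounds are proved in Section \ref{Sec4}, and Section \ref{Sec5} returns to the SIR system. The proofs of the auxiliary results are gathered in the Appendix.

Throughout, $d$ is a large even integer and $\eps_d:=\frac{\log d}{d}$. We write $\R_d[z]$ for the polynomials of degree at most $d$, $\Ch_r$ for the Chebyshev polynomial of degree $r$, and $|\mu|$ for the mass of a measure $\mu$. The letter $C$ denotes constants that may change from line to line. They depend on the data, but neither on $d$ nor on the feasible point being rounded. The inequalities of Markov, Bernstein and Chebyshev for univariate polynomials can be found in \cite{BE}.

\section{Controlled systems under capacity constraints: the relaxations}\label{Sec2}
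\subsection{The control problem}
We consider the system
\begin{equation}\label{Dyn}
\dot x(t)=f(x(t),a(t)),\qquad x(0)=x_0\in\R^n,\qquad a(t)\in A\subset\R^m,
\end{equation}
where $f$ is polynomial and the control is Borel measurable. We are given a polynomial $g(x)$ and, for $k=1,\dots,N$, a polynomial $l_k(x,a)$ and a function $h_k=\max_j h_{kj}$, the maximum of finitely many polynomials in $(x,a)$. The running cost at \emph{capacity} $c$ is
\begin{equation}\label{Cost}
\ell_c(x,a):=\min\{l_k(x,a):\ h_k(x,a)\le c\},\qquad \min\emptyset:=+\infty.
\end{equation}
It is lower semi-continuous in $(x,a)$ and non-increasing in $c$, and its infinite values encode the constraints. Pure state constraints correspond to functions $h_k$ that do not depend on $a$. A control is \emph{$c$-admissible} on a time interval if the trajectory exists there and $\ell_c(x(t),a(t))<\infty$ for almost every $t$.

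\begin{problem}\label{Pb}
Given $T>0$, minimize
\[J_c(x_0,a):=\int_0^T\ell_c(x(t),a(t))\,dt+g(x(T))\]
over the controls that are $c$-admissible on $[0,T]$.
\end{problem}
The initial state has a given law $\nu$, for instance a Dirac mass. We set $V(c):=\int\inf_aJ_c(x_0,a)\,\nu(dx_0)$, the integrand being universally measurable. The capacity ranges over a bounded open interval $\mathcal I$.

\begin{assumption}\label{Ass} The following conditions are in force in the whole paper.
\begin{itemize}
\item[i.] $A=\{a:\ \alpha_j(a)\ge0\ \forall j\}$ is non-empty, the $\alpha_j$ being finitely many polynomials. On every bounded set, $\dist(b,A)\le C\max_j(-\alpha_j(b))^+$.
\item[ii.] A set $X=\{x:\ g_j(x)\ge0\ \forall j\}$, the $g_j$ being finitely many polynomials, contains $\supp\nu$. It also contains every trajectory issued from $\supp\nu$ whose control is $c$-admissible on $[0,t]$, for $c\in\mathcal I$ and $t\le T$.
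\item[iii.] For some $R\geq T$, the polynomials $R^2-x_i^2$ are among the $g_j$, and the $R^2-a_i^2$ are among the $\alpha_j$.
\end{itemize}
\end{assumption}
\begin{remark}
Condition i.\ holds for boxes, balls and polytopes with their usual descriptions. In ii., one may take a compact invariant set, or a box containing either the reachable set or the constraint sets. Condition iii.\ only adds redundant inequalities.
\end{remark}

\begin{example}\label{ExSIR}
The model of \cite{FGLX} is
\begin{equation}\label{SIR}
\dot s=-\beta(1-a)si,\qquad \frac{di}{dt}=\big(\beta(1-a)s-\gamma\big)i,\qquad a\in[0,\overline a],
\end{equation}
with $\beta,\gamma>0$ and $\overline a\in(0,1)$. We take the invariant triangle $X=\{s,i\ge0,\ s+i\le1\}$ and $h_k=i+r_k$, where $0=r_1<\dots<r_N$. Admissibility is then the ICU constraint $i\le c$. The numbers $c-r_k$, $k\geq2$, are alert levels: the cost may jump upwards when the prevalence exceeds one of them.
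\end{example}

\subsection{The primal and dual programs}
For a finite set $G$ of polynomials, let $Q_d(G)$ be the cone of all $\sigma_0+\sum_{\pi\in G}\sigma_\pi\pi$, where the $\sigma$'s are sums of squares and every term has degree at most $d$. We use the cones
\[Q_d^k:=Q_d\big(\{t(T-t),\,R^2-t^2\}\cup\{g_j\}_j\cup\{\alpha_j\}_j\cup\{c-h_{kj}\}_j\big)\subset\R_d[t,x,a]\]
and $Q_d^T:=Q_d(\{g_j\}_j)\subset\R_d[x]$. \emph{Test functions} are polynomials $\varphi(t,x)$ of degree at most $d-\deg f$.

\begin{problem}\label{PbMom}
Minimize $\mathcal J(L):=\sum_kL_k(l_k)+L_T(g)$ over the linear functionals $L_k$ on $\R_d[t,x,a]$ and $L_T$ on $\R_d[x]$ that are non-negative on $Q_d^k$, respectively on $Q_d^T$, and satisfy
\begin{equation}\label{Liou}
L_T(\varphi(T,\cdot))-\int\varphi(0,\cdot)\,d\nu=\sum_kL_k(\partial_t\varphi+f\cdot\nabla_x\varphi)
\end{equation}
for every test function. The infimum is denoted by $\Lambda_d(c)$.
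\end{problem}
This is the semidefinite program of \cite{LHPT}, with one functional for each piece. Its dual is
\begin{equation}\label{Dual}
\Lambda_d^*(c):=\sup\Big\{\int\varphi(0,\cdot)\,d\nu:\ l_k+\partial_t\varphi+f\cdot\nabla_x\varphi\in Q_d^k\ \ \forall k,\quad g-\varphi(T,\cdot)\in Q_d^T\Big\},
\end{equation}
the supremum being taken over test functions. The following fact is standard; see Appendix \ref{A2}.
\begin{proposition}\label{PropDual}
For $c\in\mathcal I$ and large $d$, one has $\Lambda_d(c)=\Lambda_d^*(c)\le V(c)$. The infimum in Problem \ref{PbMom} is attained whenever that problem is feasible.
\end{proposition}

\section{Rounding of moment solutions}\label{Sec3}
In this section we divide $t$, $x$ and $a$ by $R$, so that $R=1$ and $T\le1$. We put $M:=1+n+m$ and $p:=5M+9$.

\subsection{Localization by squares}
The next two lemmas are proved in Appendix \ref{A1}.
\begin{lemma}\label{LemKer}
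There is $C_0$ with the following property. For large $d$ and $\delta:=C_0\eps_d$, there is an even univariate polynomial $\kappa$ of degree at most $d/(4M)$ which is the square of a polynomial and satisfies
\[\int_{-\delta}^{\delta}\kappa=1,\qquad \kappa(u)\le\delta^p\ \text{ for }\delta\le|u|\le3,\qquad \kappa(u)\le C\delta^{-3}\ \text{ for }|u|\le3.\]
\end{lemma}
From now on, $\delta$ and $\kappa$ are as above. For a list $z$ of at most $M$ variables and a point $\zeta$ with coordinates in $[-2,2]$, we set
\[K_\zeta(z):=\prod_i\kappa(z_i-\zeta_i).\]
If $\zeta'$ lists only some of the coordinates, possibly none, then $K_{\zeta'}$ is the product over those coordinates. The second lemma says that a functional reweighted by $K_\zeta$ behaves like a mass located within distance $\delta$ of $\zeta$.

\begin{lemma}\label{LemLoc}
Let $G$ contain all the $1-z_i^2$, let $L$ be non-negative on $Q_d(G)$ with $L(1)\le C$, and let $\pi$ be a fixed polynomial. The following assertions hold for large $d$.
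\begin{enumerate}
\item $0\le L(K_\zeta)\le C\delta^{-5M}$.
\item $|L(\pi K_\zeta)-\pi(\zeta)L(K_\zeta)|\le C\big(\delta L(K_\zeta)+\delta^8\big)$.
\item There is $C'$ such that $L(K_\zeta)\le C\delta^7$ whenever some element of $G$ is at most $-C'\delta$ at $\zeta$.
\item If $\zeta=(\zeta',\zeta'')$, then $\int L(\pi K_\zeta)\,d\zeta''=L(\pi K_{\zeta'})+O(\delta^9)$, each coordinate of $\zeta''$ ranging over $[-2,2]$.
\end{enumerate}
The constants depend only on $M$, on the bound for $L(1)$, and on bounds for the degrees and coefficients of $\pi$ and of the elements of $G$.
\end{lemma}

\subsection{The rounding argument}
Let $L$ be feasible in Problem \ref{PbMom}. Taking $\varphi=1$ and $\varphi=t$ in \eqref{Liou} gives $L_T(1)=1$ and $\sum_kL_k(1)=T$. Hence Lemma \ref{LemLoc} applies to all these functionals, uniformly in $c\in\mathcal I$. For $(\tau,y)\in[-\delta,T]\times[-2,2]^n$, we define
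\begin{gather*}
u(\tau,y):=\sum_kL_k(K_{\tau,y}),\qquad F(\tau,y):=\sum_kL_k(fK_{\tau,y}),\qquad u_0(y):=\int K_y\,d\nu,\qquad u_T(y):=L_T(K_y),\\
\rho(\tau,y):=u(\tau,y)+u_0(y)\int_\tau^T\kappa(r)\,dr+u_T(y)\int_{-\delta}^\tau\kappa(T-r)\,dr+\delta^4.
\end{gather*}
These are polynomials, computed from $L$ and the moments of $\nu$, and $\rho\ge\delta^4$. The rounding draws $x_0$ with law $\nu$ and, independently, $\xi\in[-\delta,\delta]^n$ with density $\prod_i\kappa(\xi_i)$. It then solves
\begin{equation}\label{Shadow}
\dot Y(\tau)=\frac{F}{\rho}(\tau,Y(\tau)),\qquad Y(-\delta)=x_0+\xi,
\end{equation}
and reads a control along $Y$, as described in Step 4 below.

\begin{theorem}\label{ThRound}
Under Assumption \ref{Ass}, there are $C_*$ and $d_0$ such that the following holds for all $d\ge d_0$, all $c\in\mathcal I$ and every $L$ feasible in Problem \ref{PbMom}. On an event $\Omega$ with $\Prob(\Omega)\ge1-C_*\eps_d^3$, the rounding returns a control $a$ such that
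\begin{enumerate}
\item $a$ is piecewise constant, with at most $C_*/\eps_d$ switches;
\item $a$ is $(c+C_*\eps_d)$-admissible on $[0,T]$ for the initial state $x_0$;
\item $\E\big[J_{c+C_*\eps_d}(x_0,a)\,\big|\,\Omega\big]\le\mathcal J(L)+C_*\eps_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $l_k$ by $l_k+f\cdot\nabla g$ and $g$ by $0$ subtracts $g(x_0)$ from $J_c$ and, by \eqref{Liou}, subtracts $\int g\,d\nu$ from $\mathcal J(L)$. Adding one constant to all the $l_k$ shifts both quantities equally. Given the bound on $\Prob(\Omega)$, we may therefore assume that $g=0$ and that $l_k\ge0$ on $[-2,2]^{n+m}$.

\emph{Step 1. The law of $Y$.} Since $K_{\tau,y}(t,x)$ depends only on $(t-\tau,x-y)$, equation \eqref{Liou} with $\varphi=K_{\tau,y}$ reads
\[\partial_\tau u+\dive_yF=\kappa(\tau)u_0-\kappa(T-\tau)u_T.\]
Equivalently, $\partial_\tau\rho+\dive_yF=0$. Let $\sigma$ be the minimum of $T$ and the exit time of $Y$ from $(-2,2)^n$. Up to that time, the flow $\Phi_\tau$ of \eqref{Shadow} is injective and satisfies $\rho(\tau,\Phi_\tau(y))\det D\Phi_\tau(y)=\rho(-\delta,y)$. The density of $Y(-\delta)$ is at most $u_0\le\rho(-\delta,\cdot)$. Consequently, for every Borel function $\psi\ge0$,
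\begin{equation}\label{Dom}
\E\int_0^\sigma\psi(\tau,Y(\tau))\,d\tau\le\int_0^T\int_{[-2,2]^n}\psi\rho\,dy\,d\tau.
\end{equation}

\emph{Step 2. A relaxed control.} For $b\in[-2,2]^m$, let $w_k(\tau,y,b):=L_k(K_{\tau,y,b})\ge0$. We call the pair $(k,b)$ \emph{regular at $y$} if
\[h_k(y,b)\le c+C_1\delta,\qquad \dist(b,A)\le C_1\delta,\qquad \dist(y,[-1,1]^n)\le C_1\delta.\]
By assertion 3 of Lemma \ref{LemLoc} and Assumption \ref{Ass} i., we can choose $C_1$ so that $w_k\le C\delta^7$ for all other pairs. Define a finite measure on $\{1,\dots,N\}\times[-2,2]^m$ by
\[\mu_{\tau,y}(k,db):=\mathbf 1_{(k,b)\text{ regular at }y}\ \frac{w_k(\tau,y,b)}{\rho(\tau,y)}\,db.\]
Assertions 2 and 4 of the lemma give
\[\sum_k\int w_k\,db=u+O(\delta^9),\qquad \sum_k\int f(y,b)w_k\,db=F+O(\delta u+\delta^8).\]
We discard the pairs that are not regular and divide by $\rho\ge u+\delta^4$. This yields
\begin{equation}\label{Vel}
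|\mu_{\tau,y}|=\frac u\rho+O(\delta^3),\qquad \frac F\rho=\int f(y,b)\,d\mu_{\tau,y}+O(\delta).
\end{equation}
In particular, $|\mu_{\tau,y}|\le2$ and the speed of $Y$ is bounded by a constant. For $\tau\in[\delta,T-\delta]$, the two integrals of $\kappa$ in the definition of $\rho$ are $O(\delta^p)$, while $u_0,u_T\le C\delta^{-5M}$. For these $\tau$, we thus have $\rho=u+\delta^4+O(\delta^9)$ and
\begin{equation}\label{Mass}
|\mu_{\tau,y}|=1-\frac{\delta^4}{\rho(\tau,y)}+O(\delta^3).
\end{equation}

\emph{Step 3. The event $\Omega$.} Let
\[\Omega:=\Big\{\int_0^\sigma\frac{\delta^4}{\rho(\tau,Y(\tau))}\,d\tau\le\delta\Big\}.\]
By \eqref{Dom}, the integral has expectation at most $4^n\delta^4$, so $\Prob(\Omega)\ge1-4^n\delta^3$. We now work on $\Omega$ and write $\mu_\tau:=\mu_{\tau,Y(\tau)}$. From \eqref{Mass},
\begin{equation}\label{Defect}
\int_0^\sigma\big|1-|\mu_\tau|\big|\,d\tau\le C\delta.
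\end{equation}
The times at which $\mu_\tau=0$ therefore have measure at most $C\delta$. Moreover, $\sigma$ is bounded below by a positive constant, because $Y$ starts near $[-1,1]^n$ and has bounded speed. Hence every time in $[0,\sigma]$ lies within $C\delta$ of a time $\tau$ for which some pair is regular at $Y(\tau)$. It follows that $Y$ stays within $C\delta$ of $[-1,1]^n$, and so $\sigma=T$.

\emph{Step 4. The control.} Split $[0,T]$ into intervals $D_j$ of equal length $\Delta\in[\delta,2\delta]$, and let $y_j$ be the value of $Y$ at the left end of $D_j$. Let $\hat b$ denote a point of $A$ nearest to $b$. Consider the compact set
\[Z_j:=\big\{\big(f(y_j,a),l_k(y_j,a)\big):\ a\in A,\ 1\le k\le N,\ h_k(y_j,a)\le c+C_2\delta\big\}\subset\R^{n+1}.\]
For $C_2$ large enough, Step 3 shows that $Z_j$ is non-empty. It also contains $(f,l_k)(y_j,\hat b)$ whenever $(k,b)$ is regular at $Y(\tau)$ for some $\tau\in D_j$.

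Let $e_j$ be the mean of $(f,l_k)(y_j,\hat b)$ under the normalization of the measure $\int_{D_j}\mu_\tau\,d\tau$. If this measure vanishes, let $e_j$ be any point of $Z_j$. In both cases, $e_j$ lies in the convex hull of $Z_j$ and
\begin{equation}\label{Block}
\Big|\Delta e_j-\int_{D_j}\int(f,l_k)(Y(\tau),b)\,d\mu_\tau\,d\tau\Big|\le C\delta\Delta+C\int_{D_j}\big|1-|\mu_\tau|\big|\,d\tau.
\end{equation}
By Carath\'eodory's theorem, $e_j=\sum_{r=1}^{n+2}\theta_r\,(f,l_{k_r})(y_j,a_r)$, a convex combination with $a_r\in A$ and $h_{k_r}(y_j,a_r)\le c+C_2\delta$. On $D_j$, we let the control take the values $a_r$ in turn, each for a time $\theta_r\Delta$. All these choices can be made measurably, by the usual selection theorem. Assertion 1 is clear.

\emph{Step 5. Admissibility.} We sum the first $n$ components of \eqref{Block} and use \eqref{Vel} and \eqref{Defect}. This gives
\begin{equation}\label{Pseudo}
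\Big|Y(t)-x_0-\int_0^tf(Y(\tau),a(\tau))\,d\tau\Big|\le C\delta(1+t),\qquad t\in[0,T].
\end{equation}
By Gronwall's inequality, the solution of \eqref{Dyn} satisfies $|x(t)-Y(t)|\le C\delta$ as long as it stays in $[-2,2]^n$, and hence on all of $[0,T]$. When $t\in D_j$ and the value $a_r$ is in use, we get $h_{k_r}(x(t),a_r)\le c+C_3\delta$. Therefore
\begin{equation}\label{CostPt}
\ell_{c+C_3\delta}(x(t),a(t))\le l_{k_r}(x(t),a_r)\le l_{k_r}(y_j,a_r)+C\delta.
\end{equation}
This proves assertion 2.

\emph{Step 6. The cost.} By \eqref{CostPt}, the last component of \eqref{Block}, and \eqref{Defect},
\[J_{c+C_3\delta}(x_0,a)\le\int_0^T\int l_k(Y(\tau),b)\,d\mu_\tau\,d\tau+C\delta\qquad\text{on }\Omega.\]
We apply \eqref{Dom} with $\psi(\tau,y)=\int l_k(y,b)\,d\mu_{\tau,y}\ge0$, and then assertions 2 and 4 of Lemma \ref{LemLoc}:
\[\E\big[J_{c+C_3\delta}(x_0,a)\mathbf 1_\Omega\big]\le\sum_k\int_{[-2,2]^M}l_kw_k\,d\zeta+C\delta\le\sum_kL_k(l_k)+C\delta.\]
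The cost is bounded on $\Omega$ and $\Prob(\Omega)\ge1-C\delta^3$, so assertion 3 follows.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Suppose that $f$ is affine in $a$, $A$ is convex, the $h_k$ do not depend on $a$, and $l_k=l_k^0(x)+l^1(x,a)$ with $l^1$ convex in $a$. This covers Example \ref{ExSIR} with a control-affine price of confinement common to all levels. If piecewise constancy is not required, Step 4 can then be replaced by the formula
\[a(t)=\operatorname{proj}_A\Big(\frac{\sum_kL_k(aK_{t,Y(t)})}{\rho(t,Y(t))}\Big).\]
Indeed, the proof of \eqref{Vel} places this point within $C(\delta+|1-|\mu_t||)$ of the mean of $\hat b$ under $\mu_t$, and Jensen's inequality handles the cost.
\item If $\nu$ is a Dirac mass, feasibility of the relaxation at $c$ implies feasibility of Problem \ref{Pb} at $c+C_*\eps_d$. So the infimum of the capacities at which an initial state is manageable, if it lies in $\mathcal I$, is always determined to within $C_*\eps_d$.
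\end{enumerate}
\end{remark}

\subsection{Convergence rates}
We call $c\in\mathcal I$ \emph{calm} if $V(c')-V(c)=O(|c'-c|)$ as $c'\to c$.
\begin{theorem}\label{ThRate}
Suppose that Assumption \ref{Ass} holds and that $V$ is finite on $\mathcal I$.
\begin{enumerate}
\item If $d\geq d_0$ and both $c$ and $c+C_*\eps_d$ belong to $\mathcal I$, then, with $C$ independent of $c$,
\begin{equation}\label{Sandwich}
V(c+C_*\eps_d)-C\eps_d\le\Lambda_d(c)=\Lambda_d^*(c)\le V(c).
\end{equation}
\item Almost every $c\in\mathcal I$ is calm. At every calm capacity, $V(c)-\Lambda_d(c)=O(\log d/d)$.
\item Let $c$ be calm, and round an optimal solution of Problem \ref{PbMom} posed at capacity $c-C_*\eps_d$. On $\Omega$, the resulting control is $c$-admissible, and $\E[J_c(x_0,a)\,|\,\Omega]\le V(c)+O(\log d/d)$.
\end{enumerate}
The constants in assertions 2 and 3 depend on $c$.
\end{theorem}
\begin{proof}
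Put $c'=c+C_*\eps_d$. By Assumption \ref{Ass} ii., the function $x_0\mapsto\inf_aJ_{c'}(x_0,a)$ is bounded where it is finite, hence $\nu$-almost everywhere. Rounding an optimal $L$, we get
\[V(c')\le\E\big[J_{c'}(x_0,a)\mathbf 1_\Omega\big]+C(1-\Prob(\Omega))\le\Lambda_d(c)+C\eps_d.\]
With Proposition \ref{PropDual}, this is \eqref{Sandwich}. The function $V$ is non-increasing, hence differentiable almost everywhere, and assertion 2 follows. For assertion 3, apply Theorem \ref{ThRound} and note that $\Lambda_d(c-C_*\eps_d)\le V(c-C_*\eps_d)\le V(c)+O(\eps_d)$.
\end{proof}

\subsection{The discounted problem}
The backward step in \cite{FGLX} is stationary. Accordingly, let $q>0$ and
\[J_c(x_0,a):=\int_0^\infty e^{-qt}\ell_c(x(t),a(t))\,dt.\]
Assumption \ref{Ass} is now read with $T=\infty$ and without the requirement $R\ge T$. The variable $t$ and the functional $L_T$ are dropped, and \eqref{Liou} becomes
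\begin{equation}\label{Liouq}
\sum_kL_k(q\varphi-f\cdot\nabla\varphi)=\int\varphi\,d\nu.
\end{equation}
The dual maximizes $\int\varphi\,d\nu$ subject to $l_k+f\cdot\nabla\varphi-q\varphi\in Q_d^k$. This is the program of the backward step, written with sums of squares as multipliers and with the sign that makes $\varphi$ a lower bound. Let $\lambda>0$ be a Lipschitz constant of $f(\cdot,a)$ on $[-2R,2R]^n$, uniform in $a\in A$.

\begin{theorem}\label{ThDisc}
Suppose that $V$ is finite on $\mathcal I$. Suppose also that, for $c\in\mathcal I$ and $x_0\in\supp\nu$, every control that is $c$-admissible on some $[0,t]$, $t>0$, extends to one that is $c$-admissible on $[0,\infty)$. Then the three assertions of Theorem \ref{ThRate} hold for the discounted problem, with $\eps_d=\log d/d$ replaced by $\eps_d^{q/(q+\lambda)}$ and with $\Prob(\Omega)\ge1-C\eps_d^2$.
\end{theorem}
\begin{proof}
We rescale only $x$ and $a$, which changes neither $q$ nor $\lambda$. Now $\sum_kL_k(1)=1/q$, and we may again assume $l_k\ge0$ on $[-2,2]^{n+m}$. Define $u$, $F$, $u_0$, $w_k$ and $\mu_y$ as before, without the time variable and with $\rho:=u+\delta^4$. Start \eqref{Shadow} from $Y(0)=x_0+\xi$.

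By \eqref{Liouq}, we have $q\rho+\dive F\ge u_0$. If $\Phi_t$ is the flow of $F/\rho$ inside $(-2,2)^n$, this gives
\[\frac{d}{dt}\Big[e^{qt}\rho(\Phi_t(y))\det D\Phi_t(y)\Big]\ge e^{qt}u_0(\Phi_t(y))\det D\Phi_t(y).\]
We integrate over the negative times for which the flow is defined:
\[\rho(y)\ge\int_{t>0}e^{-qt}u_0(\Phi_{-t}(y))\det D\Phi_{-t}(y)\,dt.\]
The right-hand side dominates the density of the discounted occupation measure of $Y$ before it leaves the box. Hence \eqref{Dom} is replaced by
\[\E\int_0^\sigma e^{-qt}\psi(Y(t))\,dt\le\int_{[-2,2]^n}\psi\rho\,dy.\]

Put $\vartheta:=q/(q+\lambda)$ and $T_\delta:=\log(1/\delta)/(q+\lambda)$, so that $e^{-qT_\delta}=\delta e^{\lambda T_\delta}=\delta^\vartheta$. We repeat Steps 2 to 6 on $[0,T_\delta]$. The estimates \eqref{Vel} and \eqref{Mass} now hold at all times. Since $e^{qT_\delta}\le1/\delta$, we have $\Prob(\Omega)\ge1-4^n\delta^2$. Since $\delta^3T_\delta\le\delta$, the estimates \eqref{Defect}, \eqref{Block} and \eqref{Pseudo} hold with constants independent of $T_\delta$. Gronwall's inequality gives
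\[|x(t)-Y(t)|\le C\delta e^{\lambda t}\le C\delta^\vartheta,\qquad t\in[0,T_\delta],\]
so \eqref{CostPt} holds with $\delta^\vartheta$ in place of $\delta$. The weight $e^{-qt}$ varies by a factor $1+O(\delta)$ on each $D_j$. Step 6 therefore bounds the expected discounted cost on $[0,T_\delta]$, at capacity $c+C\delta^\vartheta$, by $\sum_kL_k(l_k)+C\delta^\vartheta$.

Finally, any admissible extension stays in $X$ and adds at most $Ce^{-qT_\delta}=C\delta^\vartheta$ to the cost. We conclude as in Theorem \ref{ThRate}.
\end{proof}
\begin{remark}
In Example \ref{ExSIR}, the extension property holds when $\nu$ is carried by $\{s\le\gamma/(\beta(1-\overline a))\}$, the region used for the algorithm in \cite{FGLX}. There, the control $\overline a$ makes $i$ non-increasing.
\end{remark}

\section{Optimality of the rate}\label{Sec4}
We return to the finite horizon. In both examples below, the state is $(x,y)\in\R^2$, $\nu$ is the Dirac mass at $(x_0,y_0)$, and $X$ is a box containing all reachable states.

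\begin{example}\label{ExLog}
Let $e$ be an odd positive integer, $T=10$, and
\[\dot x=a,\qquad\dot y=b_1-b_2,\qquad (a,b_1,b_2)\in[-1,1]\times[0,1]^2.\]
There are two pieces: $h_1=x+y^e$ with $l_1=0$, and $h_2=-x+y^e$ with $l_2=b_1$. The terminal cost is $g=10(x-1)^2-y$.
\end{example}
\begin{example}\label{ExLin}
Let $T=4$ and
\[\dot x=a_1-a_2,\qquad\dot y=a_3,\qquad(a_1,a_2,a_3,b)\in[0,1]^2\times[-1,1]^2.\]
There is one piece: $h_1=\max\{x-y,-x-y\}$ with $l_1=4(a_1+a_2)+bx+9y$. The terminal cost is $g=-18y$. The velocity $(0,1)$ points strictly inwards along the whole boundary of $\{h_1\le c\}$.
\end{example}

\begin{theorem}\label{ThLower}
The following lower bounds hold.
\begin{enumerate}
\item In Example \ref{ExLog}, let $(x_0,y_0)\in(-2,-1)\times(-1,0)$ and $c\in[0,1]$. Then $V(c)=-c^{1/e}$ and
\[V(c)-\Lambda_d(c)\ge\frac12\Big[\Big(c+\frac{\log d}{4d}\Big)^{1/e}-c^{1/e}\Big].\]
In particular, for $e=1$, the error is at least $\frac{\log d}{8d}$ for every $c\in[0,1]$.
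\item In Example \ref{ExLin}, $V(c)-\Lambda_d(c)\ge\frac1{40d}$ whenever $|x_0|\le y_0+c\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi$ be feasible in \eqref{Dual}. We use only the pointwise inequalities that this implies. In particular, $\varphi+\int_0^t\ell_c$ is non-decreasing along admissible trajectories, and $\varphi(T,\cdot)\le g$.

1. Put $y_c:=c^{1/e}$. If $x(T)\le0$, the cost is at least $10-y(T)\ge0$. If $x(T)>0$, let $t_1$ be the last time at which $h_1\le c$. Either $t_1=T$, or both $h_1$ and $h_2$ are at most $c$ at $t_1$. In both cases $y(t_1)\le y_c$. After $t_1$, the running cost is $b_1\ge\dot y$, so the total cost is at least $-y_c$. This value is attained by moving to $(-1,y_c)$ and then to $(1,y_c)$.

Let $w:=\frac{\log d}{4d}$, $y_*:=(c+w)^{1/e}$ and $\eta:=(y_*-y_c)/2\in(0,1/2]$. Suppose that $\varphi(0,x_0,y_0)\ge-y_c-\eta$, and fix $t\in[6,7]$.
\begin{itemize}
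\item A point $(x,y_*)$ with $-1\le x\le-w$ can be reached at time $t$ at no cost. From it, one reaches $(1,y_c)$ at no cost by first lowering $y$. Hence $-y_c-\eta\le\varphi(t,x,y_*)\le-y_c$.
\item A point $(x,y_*)$ with $w\le x\le1$ can be reached at time $t$, through $(-1,y_c)$, $(1,y_c)$ and $(1,y_*)$, at cost $2\eta$. From it, one reaches $(1,y_*)$ at no cost. Hence $-y_*-\eta\le\varphi(t,x,y_*)\le-y_*$.
\end{itemize}
At all these points, the controls $(\pm1,0,0)$ give $\partial_t\varphi\ge|\partial_x\varphi|$. The polynomial $P(x):=\int_6^7\varphi(t,x,y_*)\,dt$ therefore satisfies
\[|P'(x)|\le\eta\ \text{ for }w\le|x|\le1,\qquad P(-w)-P(w)\ge\eta.\]
Write the even part of $P'$ as $S(x^2)$. Then $\deg S\le d/2$ and $|S|\le\eta$ on $[w^2,1]$. By the extremal property of Chebyshev polynomials, on $[0,w^2]$ we have
\[|S|\le\eta\,\Ch_{d/2}\Big(\frac{1+w^2}{1-w^2}\Big)\le\eta\Big(\frac{1+w}{1-w}\Big)^{d/2}\le\eta\exp(2dw)=\eta\sqrt d.\]
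Thus $\eta\le\big|\int_{-w}^wS(x^2)\,dx\big|\le\eta\,\frac{\log d}{2\sqrt d}<\eta$, a contradiction.

2. Put $z:=y+c$, so that the constraint is $|x|\le z$. With the best choice of $a_1$, $a_2$ and $b$ for a given path, the cost equals, up to a constant,
\[4\int_0^4|\dot x|\,dt-\int_0^4|x|\,dt+9\int_0^2z\,dt-9\int_2^4(t-2)\dot z\,dt.\]
We claim that the following path is optimal. On $[0,2]$, take $z^*=(z_0-t)^+$ and $x^*=\sign(x_0)\min\{|x_0|,z^*\}$. On $[2,4]$, take $z^*=t-2$ and $x^*=0$.

This path minimizes the last term. Any admissible path has $z\ge z^*$ on $[0,2]$. Set
\[D:=\int_0^2(z-z^*)\,dt,\qquad\omega:=\min_{[1,2]}|x|=|x(t_1)|\le D,\qquad E:=\int_0^4|\dot x|\,dt-|x_0|+\omega\ge0.\]
After $t_1$, we have $|x|\le\omega+E$. Before $t_1$, we have $|x|\le\min\{|x_0|+E,z\}\le|x^*|+E+z-z^*$. The excess cost is thus at least
\[4(E-\omega)-(4E+D+3\omega)+9D=8D-7\omega\ge0,\]
which proves the claim.

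Suppose now that $\varphi(0,x_0,y_0)\ge V(c)-\eta$ with $0<\eta<1/(40d)$. Let $\Gamma$ be the cost of the optimal path after time $3$, terminal cost included. Put $P(x):=\Gamma-\varphi(3,x,1-c)$. Keeping $z=z^*$, one can move the first coordinate from $0$ to any $x\in[-1,1]$ during $[2,3]$, at an extra cost $4|x|$. Staying at $x$ during $[3,4]$ then saves $|x|$. Hence
\[|x|\le P(x)\le4|x|+\eta\qquad\text{on }[-1,1].\]
We may replace $P$ by its even part. The odd polynomial $S(x):=(P(x)-P(0))/x$ then satisfies $|S|\le5$ for $\eta\le|x|\le1$, and $S(2\eta)\ge1/2$. Let $B:=\max_{[-1,1]}|S|$. Bernstein's inequality gives $|S(x)|\le2dB|x|$ for $|x|\le1/2$. So the maximum is not attained in $[-\eta,\eta]$, and $B\le5$. But then $S(2\eta)\le20d\eta<1/2$, a contradiction.
\end{proof}

\begin{remark}
\begin{enumerate}
\item By the case $e=1$, no rounding procedure can achieve Theorem \ref{ThRound} with $o(\log d/d)$ in place of $\eps_d$.
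\item For $e>1$ and $c=0$, assertion 1 and \eqref{Sandwich} show that the error has the exact order $(\log d/d)^{1/e}$. Calmness therefore cannot be dropped from Theorem \ref{ThRate}.
\item Both lower bounds persist if the cones $Q_d$ are replaced by all polynomials of degree at most $d$ that are non-negative on the corresponding sets. Stronger positivity certificates would not improve the rate.
\end{enumerate}
\end{remark}

\section{Back to the SIR system}\label{Sec5}
In Example \ref{ExSIR}, calmness can be checked directly on the trajectories. Let $\nu$ be the Dirac mass at $(s_0,i_0)\in X$, with $s_0,i_0>0$. Under the control $\overline a$, the state moves on the graph of
\[\overline I(s):=i_0+s_0-s+\frac{\gamma}{\beta(1-\overline a)}\log\frac s{s_0}.\]
Let $\overline c:=\max_{0<s\le s_0}\overline I(s)$ be the peak under strict confinement. The initial state belongs to the yellow (manageable) zone of \cite{FGLX} exactly when $\overline c\le c$.

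\begin{theorem}\label{ThSIR}
Consider Problem \ref{Pb} for Example \ref{ExSIR}, with arbitrary polynomials $l_k(s,i,a)$ and $g(s,i)$. Let $c>\overline c$ be such that $c-r_k\ne\overline c$ for all $k$. Then $V$ is Lipschitz near $c$. Consequently, $V(c)-\Lambda_d(c)=O(\log d/d)$. Moreover, on $\Omega$, the tightened rounding of Theorem \ref{ThRate} returns a policy with $i\le c$ on $[0,T]$, whose conditional expected cost is $V(c)+O(\log d/d)$.
\end{theorem}
\begin{proof}
The value is finite above $\overline c$, since $\overline a$ is then admissible. Let $c'$ be close to $c$, let $\eta>0$ be small, and take a $(c'+\eta)$-admissible trajectory. On $[0,T]$, we have $i\ge i_0e^{-\gamma T}$ and $s\ge s_0e^{-\beta T}$, so $-\dot s$ lies between two positive constants. We may thus write $i=I(s)$ and $a=\alpha(s)$ for $s\in[s(T),s_0]$, and \eqref{SIR} becomes
\begin{equation}\label{Param}
I'(s)=-1+\frac{\gamma}{\beta(1-\alpha(s))s},\qquad dt=-\frac{ds}{\beta(1-\alpha(s))sI(s)}.
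\end{equation}
In particular,
\[I(s)-\overline I(s)=\frac\gamma\beta\int_s^{s_0}\Big(\frac1{1-\overline a}-\frac1{1-\alpha(r)}\Big)\frac{dr}r\ \ge\ \frac\gamma\beta\int_s^{s_0}(\overline a-\alpha(r))\,dr,\]
and this difference is non-increasing in $s$.

Define $\alpha_\eta:=\overline a$ where $I-\overline I\le\eta$, and $\alpha_\eta:=\alpha$ elsewhere. Then $\int|\alpha_\eta-\alpha|\,ds\le C\eta$. The first equation in \eqref{Param} does not involve $I$, so the corresponding prevalence is
\[I_\eta=\max\{\overline I,\,I-\eta\}.\]
It satisfies $I-\eta\le I_\eta\le I$ and $I_\eta\le c'$. By the second equation in \eqref{Param}, the new trajectory reaches $s(T)$ at a time in $[T,T+C\eta]$.

If $I(s)+r_k\le c'+\eta$, then $I_\eta(s)+r_k\le c'$, unless
\[c'-r_k<\overline I(s)\le c'-r_k+\eta.\]
The function $\overline I$ is smooth and strictly concave, and its only possible critical value on $(0,s_0]$ is $\overline c\ne c-r_k$. These exceptional $s$ therefore have measure at most $C\eta$. For all other $s$,
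\[\ell_{c'}(s,I_\eta,\alpha_\eta)\le\ell_{c'+\eta}(s,I,\alpha)+C\big(\eta+|\alpha_\eta-\alpha|\big).\]
The two time densities in \eqref{Param} also differ by at most $C(\eta+|\alpha_\eta-\alpha|)$. Stopping the new trajectory at time $T$ changes its running cost by $O(\eta)$, and leaves it within $O(\eta)$ of the old final state. Hence $0\le V(c')-V(c'+\eta)\le C\eta$. The remaining claims follow from Theorem \ref{ThRate}.
\end{proof}

\section{Appendix}
\subsection{A1}\label{A1}
\begin{proof}[Proof of Lemma \ref{LemKer}]
Let $P(u):=\Ch_r\big(1+(\delta^2-u^2)/9\big)$. For $\delta\le|u|\le3$, the argument lies in $[0,1]$, so $|P|\le1$. For $|u|\le\delta/2$, it is at least $1+\delta^2/12$. Since $\Ch_r(1+v)\ge\frac12(1+\sqrt{2v})^r$ for $v\ge0$, we obtain
\[\int_{-\delta}^\delta P^2\ge\frac\delta4\Big(1+\frac\delta3\Big)^{2r}.\]
This exceeds $\delta^{-p}$ for some $r\le C\delta^{-1}\log(1/\delta)$, where $C$ depends only on $p$. Set $\kappa:=P^2/\int_{-\delta}^\delta P^2$. Its degree is $4r\le4Cd/C_0$, which is at most $d/(4M)$ when $C_0$ is large. Finally, Markov's inequality gives $\max_{[-3,3]}\kappa\le Cr^2\int_{-3}^3\kappa\le C\delta^{-3}$.
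\end{proof}

\begin{proof}[Proof of Lemma \ref{LemLoc}]
We start with a known bound (cf.\ \cite{BS}, \cite{GKV}). Let $\Ch_\alpha:=\prod_i\Ch_{\alpha_i}(z_i)$. Each $1-\Ch_r(z_i)^2$ is $1-z_i^2$ times a square. The identities
\[1-\Ch_\alpha^2=\sum_i\big(1-\Ch_{\alpha_i}(z_i)^2\big)\prod_{j<i}\Ch_{\alpha_j}(z_j)^2,\qquad 2(1\pm\Ch_\alpha)=(1\pm\Ch_\alpha)^2+(1-\Ch_\alpha^2)\]
then show that $1\pm\Ch_\alpha\in Q_{2|\alpha|}(G)$. A polynomial $P$ of degree at most $r$ has at most $(r+1)^M$ Chebyshev coefficients. Each is bounded by $2^M\|P\|$, where $\|P\|$ is the maximum of $|P|$ over $|z_i|\le1$. Thus
\begin{equation}\label{Cheb}
(2r+2)^M\|P\|\pm P\in Q_{2r}(G).
\end{equation}
As $d\le\delta^{-2}$ for large $d$, it follows that
\begin{equation}\label{Crude}
|L(P)|\le C\delta^{-2M}\|P\|\qquad\text{if }\deg P\le d/2.
\end{equation}

Every $K_{\zeta'}$ is a square of degree at most $d/4$, with $\|K_{\zeta'}\|\le C\delta^{-3M}$. This gives assertion 1. For $|z_i|\le1$, one has $1\le\int_{-2}^2\kappa(z_i-\zeta_i)\,d\zeta_i\le1+4\delta^p$. The polynomial $\int\pi K_\zeta\,d\zeta''-\pi K_{\zeta'}$ therefore has norm at most $C\delta^{p-3M}$, and \eqref{Crude} gives assertion 4.

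For assertion 2, note that
\[\big(\delta^2-(z_i-\zeta_i)^2\big)\kappa(z_i-\zeta_i)+9\delta^p\]
is a univariate polynomial of even degree, non-negative on $[-1,1]$. By the Markov-Luk\'acs theorem \cite[Theorem 1.21.1]{Szego}, it equals $P_1^2+(1-z_i^2)P_2^2$, with no term of higher degree. We multiply by the square $\prod_{j\ne i}\kappa(z_j-\zeta_j)$, apply $L$ and use \eqref{Crude}:
\begin{equation}\label{Var}
L\big((z_i-\zeta_i)^2K_\zeta\big)\le\delta^2L(K_\zeta)+C\delta^9.
\end{equation}
Write $\pi(z)-\pi(\zeta)=\sum_i(z_i-\zeta_i)\pi_i(z)$, where the degrees and coefficients of the $\pi_i$ are bounded uniformly in $\zeta$. Multiplying \eqref{Cheb} for $P=\pi_i^2$ by the square $K_\zeta$ shows that $L(\pi_i^2K_\zeta)\le CL(K_\zeta)$. Since $L$ is non-negative on $\big(\delta\pi_i\pm(z_i-\zeta_i)\big)^2K_\zeta$, we get from \eqref{Var}
\[2\big|L\big((z_i-\zeta_i)\pi_iK_\zeta\big)\big|\le\delta L(\pi_i^2K_\zeta)+\delta^{-1}L\big((z_i-\zeta_i)^2K_\zeta\big)\le C\big(\delta L(K_\zeta)+\delta^8\big).\]
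Summing over $i$ proves assertion 2.

Finally, for $\pi\in G$, assertion 2 gives
\[0\le L(\pi K_\zeta)\le(\pi(\zeta)+C\delta)L(K_\zeta)+C\delta^8.\]
Assertion 3 follows with $C'=C+1$.
\end{proof}

\subsection{A2}\label{A2}
\begin{proof}[Proof of Proposition \ref{PropDual}]
Admissible trajectories stay in $X$. Integrating the constraints of \eqref{Dual} along them gives $\varphi(0,x_0)\le J_c(x_0,a)$, so $\Lambda_d^*(c)\le V(c)$.

After scaling, $R=1$. As $d$ is even, every monomial of degree at most $d$ is a product $vv'$ of two monomials of degree at most $d/2$. By telescoping, $1-v^2$ and $1-v'^2$ belong to the cone under consideration, and
\[2(1\pm vv')=(v\pm v')^2+(1-v^2)+(1-v'^2).\]
Thus $1$ is an interior point of each $Q_d^k$ and of $Q_d^T$. For large $B$, the function $\varphi=-B(1+T-t)$ is therefore strictly feasible in \eqref{Dual}. In the discounted case, one takes $\varphi=-B$. Finite-dimensional conic duality under Slater's condition gives $\Lambda_d=\Lambda_d^*$, with attainment in Problem \ref{PbMom} whenever it is feasible.
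\end{proof}

\end{document}
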